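# Online Learning over Dynamic Graphs: The Price of Decentralization Is √log T

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents tracks the minimizer of a time-varying strongly convex composite objective, using one round of communication per time slot. A centralized learner incurs dynamic regret proportional to the path length $C_T$ of the minimizers. The distributed proximal gradient method of Dixit, Bedi, and Rajawat loses a further factor of $\log T$. We show that over networks with total-variation mixing time $\tau$, the correct factor is $\tau\sqrt{\log T}$. A consensus algorithm that exchanges three vectors per slot attains it for any number of nodes. No algorithm does better uniformly in the number of nodes, even with unlimited messages. More generally, we determine up to absolute constants the optimal factor for each node of every sequence of directed graphs, with no connectivity assumption. A single algorithm, which relays the losses and has no prior knowledge of the graphs, attains this factor. A necessary and sufficient connectivity condition for no-regret tracking follows.

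**Index Terms.** Dynamic regret, distributed optimization, time-varying graphs, minimax lower bounds.

## I. Introduction

Sensor and robotic networks must often solve a problem that changes while they are still exchanging information about it. More rounds of consensus give a more accurate answer to a more outdated question. This paper determines how much this conflict costs.

We study the tracking of the minimizer of an average of private, smooth, strongly convex losses plus a common non-smooth regularizer. Performance is measured by dynamic regret [2]. Only the path length $C_T$ of the *global* minimizer is restricted, so the local losses may change abruptly in every slot. In the centralized case the optimal regret is of order $1+C_T$ [3], [4].

For convex losses on a fixed graph, distributed mirror descent incurs regret $\mathcal O(\sqrt{T(1+C_T)})$ [5]. The closest work is that of Dixit, Bedi, and Rajawat [1]. Their distributed proximal online gradient descent (DP-OGD) uses multi-step consensus [6] and attains $\mathcal O(\log T\,(1+C_T))$ on $B$-connected graphs. They suggest that the extra factor may come from distributed operation. Later bounds avoid it by also charging for the variation of the local gradients [7], or by allowing many consensus rounds within a slot [8]. Network-dependent lower bounds are known for static regret [9], [10], and the effect of delayed feedback has been studied in [11]–[13]. These results do not identify the best coefficient of $C_T$.

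We find that the *distance* to the minimizer must suffer the factor $\log T$, whereas the *regret* need only suffer its square root. The reason is that a large loss is itself informative. A node can learn from coarse gradient estimates while it waits for an accurate estimate of the minimizer.

The contributions are:

- (a) a consensus algorithm with regret $\mathcal O(1+\tau\sqrt{\log T}\,C_T)$, together with a matching lower bound;
- (b) the minimax regret of every node on every dynamic graph, attained without knowledge of the graph;
- (c) the weakest connectivity condition under which no-regret tracking is possible.

Sec. II formulates the problem and Sec. III presents the algorithms. Sec. IV states the regret bounds, Sec. V evaluates them on specific networks, and Sec. VI concludes. Proofs are in the appendices.

**Table I. Dynamic regret in terms of the path length of the minimizers**

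| Reference | Graphs | Rounds per slot | Regret | Shown optimal |
|---|---|---|---|---|
| [7] | fixed | one | $\mathcal O(1+C_T+\text{gradient variation})$ | – |
| [8] | dynamic | many | $\mathcal O(1+C_T)$ | – |
| [1] | $B$-connected | one | $\mathcal O(\log T\,(1+C_T))$ | – |
| Theorem 1 | mixing time $\tau$ | one | $\mathcal O(1+\tau\sqrt{\log T}\,C_T)$ | Corollary 1 |
| Theorem 2 | arbitrary | one, relaying losses | $\mathcal O(\Lambda\,(1+C_T))$, see (9) | Theorem 3 |

*Notation:* Time indices are subscripts and node indices are superscripts. The norm $\|\cdot\|$ is Euclidean, $\|A\|_\infty$ is the largest absolute row sum of $A$, and $J$ is the matrix with all entries $1/N$. A *window* is an interval of slots $W=[s,t]$. For a sequence $p$ and a set of slots $I$, we write $p(I)=\sum_{t\in I}p_t$.

## II. Problem Formulation

The nodes $\mathcal N=\{1,\dots,N\}$ communicate over directed graphs $\mathcal G_t=(\mathcal N,\mathcal E_t)$. An edge $(j,i)\in\mathcal E_t$ lets $j$ transmit to $i$ in slot $t$. The nodes track
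$$x_t^\star=\arg\min_{x\in\mathcal X}\ell_t(x),\qquad \ell_t=f_t+h_t,\qquad f_t=\frac1N\sum_{j}f_t^j .$$
The set $\mathcal X\subset\mathbb R^n$ is closed and convex. It is kept fixed so that a feasible action can be chosen before the loss is revealed. We also write $\ell_t^j=f_t^j+h_t$.

In slot $t$, node $i$ plays $x_t^i\in\mathcal X$, observes $(f_t^i,h_t)$, and sends one message on each outgoing edge. Local computation takes place within the slot. The regret of node $i$ and the network regret used in [1] are
$$\mathbf{Reg}_T^i=\sum_{t=1}^T\big[\ell_t(x_t^i)-\ell_t(x_t^\star)\big],\qquad \mathbf{Reg}_T^D=\frac1N\sum_i\mathbf{Reg}_T^i .$$
All nodes know an initial point $x_0\in\mathcal X$. Setting $x_0^\star=x_0$, the path length is $C_T=\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|$.

The local losses are $L$-smooth, $\mu$-strongly convex and $M$-Lipschitz, as stated precisely in Sec. IV-B. Throughout, $\kappa=L/\mu$ and $\Delta=M/\mu$.

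To describe what a fixed node $i$ can know, let $s<t$. Say that $j$ is *heard* during $[s,t]$ if there are nodes $j=j_s,\dots,j_t=i$ such that, for each $r$, either $j_{r+1}=j_r$ or $(j_r,j_{r+1})\in\mathcal E_r$. Let $\mathcal U([s,t])$ be the set of unheard nodes, with $\mathcal U([s,s])=\mathcal N$. This set shrinks as the window grows. Define
$$\phi(W)=\frac{|\mathcal U(W)|}N,\qquad I_{s,j}=\{t\ge s: j\in\mathcal U([s,t])\}.$$
Thus $I_{s,j}$ is the interval, starting at $s$, during which $f_s^j$ cannot influence the action of node $i$.

## III. Proposed Distributed Algorithms

### A. Motivation

Locating the minimizer to accuracy $1/T$ by consensus takes $H\approx\tau\log T$ slots. DP-OGD holds its action fixed meanwhile, so a displacement of size $P$ can cost $MHP$.

Constant-accuracy gradient information arrives after only $\tau$ slots. Online gradient descent with this delay, confined to a ball of radius $P$, loses about $MP\sqrt{\tau H}=MP\tau\sqrt{\log T}$.

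The obstacle is that $P$ is unknown and can be arbitrarily small. Adapting to an unknown radius generally costs another factor of order $\sqrt{\log T}$ [14], which would cancel the gain. We avoid this cost by using the fact that the comparator minimizes *each* loss. Doubling on the path length of observed minimizers appears in [15]. Here the minimizers cannot be observed in time, and their path length must be certified from inexact data.

### B. Selecting the Radius

Consider one node and one window, with its slots renumbered $1,2,\dots$. The node has an *anchor* $a$ and a compact convex set $\mathcal K$ with $a\in\mathcal K\subseteq\mathcal X$. For a path $u=(u_1,\dots,u_t)\in\mathcal K^t$, put $u_0=a$ and
$$\operatorname{len}(u)=\sum_{s\le t}\|u_s-u_{s-1}\|,\qquad \mathcal L_t(u)=\sum_{s\le t}\big[\ell_s(u_s)-\ell_s(a)\big].$$
The routine uses a constant $K$, an estimate $\hat{\mathcal L}_t$ of $\mathcal L_t$ available before playing in slot $t$, and a base learner that plays in $\mathcal K_\rho=\{x\in\mathcal K:\|x-a\|\le\rho\}$.

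> **Algorithm 1: Window routine**
>
> Initialize $\rho=0$. In each slot $t$:
> 1. Compute $z^{(t)}\in\arg\min_{u\in\mathcal K^t}\ \hat{\mathcal L}_t(u)+2K\operatorname{len}(u)$.
> 2. If $\operatorname{len}(z^{(t)})>\rho$, set $\rho=2\operatorname{len}(z^{(t)})$ and restart the base learner at $a$ with radius $\rho$.
> 3. Output the point $\tilde x_t$ of the base learner, or $a$ if $\rho=0$.

In both uses below, step 1 is a local convex program.

### C. The Anchored DP-OGD Algorithm

Let $A_t$ be doubly stochastic weights with mixing time $\tau$ (Assumption 2). A *tracker* with block length $S$ is the DP-OGD iteration of [1]. Block $k\ge0$ starts at $t_k=kS+1$, and node $i$ holds $y_k^i$ throughout it. Here $y_0^i=x_0$ and
$$y_{k+1}^i=\operatorname{prox}_{t_k}\Big(\sum_j[A_{t_{k+1}-1}\cdots A_{t_k}]_{ij}\big(y_k^j-\alpha\nabla f_{t_k}^j(y_k^j)\big)\Big),\tag{1}$$
where $\alpha=\mu/L^2$ and $\operatorname{prox}_t(z)=\arg\min_{x\in\mathcal X}h_t(x)+\|x-z\|^2/(2\alpha)$.

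Fix an integer $m\ge1$. The nodes run a *slow* tracker with $S=\tau m^2$ and a *fast* tracker with $S=\tau m$. The slow blocks are the windows, and the slow iterates are the anchors $a^i$.

Within a window, the nodes also mix running sums of gradients, as in distributed dual averaging [16]. With $w_t^i=0$ for $t\le0$, node $i$ computes
$$w_t^i=\sum_jA_t^{ij}\big(w_{t-1}^j+\nabla f_t^j(a^j)\big),\qquad \hat v_t=\frac{w_t^i-w_{t-\tau}^i}\tau,\qquad \hat\ell_t(x)=\langle\hat v_t,x\rangle+h_t(x).\tag{2}$$

> **Algorithm 2: Anchored DP-OGD at node $i$**
> 1. Run the two trackers and the updates (2).
> 2. In each window, run Algorithm 1 with $a=a^i$, $\mathcal K=\{x\in\mathcal X:\|x-a\|\le\Delta/m\}$, $K=42\kappa\tau mM$, and $\hat{\mathcal L}_t(u)=\sum_{s<t}[\hat\ell_s(u_s)-\hat\ell_s(a)]$.
> 3. As base learner, use projected subgradient descent on $\hat\ell_t$ over $\mathcal K_\rho$, with step size $\eta=\rho/(8M\tau m)$.
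> 4. Let $y$ be the current fast iterate and $\epsilon=2^{1-m}\Delta$. Play $\tilde x_t$ if $\|\tilde x_t-y\|\le2m\epsilon$, and play $y$ otherwise.

Each node sends three vectors and evaluates at most three gradients per slot. Neither $N$ nor node identities are used.

### D. An Algorithm for Arbitrary Graphs

Without a mixing assumption, we let the nodes relay every triple $(s,j,f_s^j)$ they have seen. For least-squares losses, this amounts to relaying measurements. Given $N$, a node then knows which losses it is missing.

Within a window, call $b=(s,j)$ with $s\ge1$ an *item*. Let $\mathcal O_t=\{b:t\in I_b\}$ be the outstanding items, which include the $N$ items of slot $t$. Choose the unique $q_t>0$ for which
$$\sum_{b\in\mathcal O_t}\beta_b(t)=1,\qquad \beta_{(s,j)}(t)=\frac1{N\sqrt{q([s,t])}}.\tag{3}$$
It exists because the sum decreases continuously from $\infty$ to $0$ as $q_t$ increases.

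The base learner lends mass $\beta_b(t)$ to each outstanding item $b=(s,j)$, at the position $\tilde x_b=\tilde x_s$. If the item arrives at the end of slot $t$, its mass moves to
$$y_b=\Pi_{\mathcal K_\rho}\Big(\tilde x_b-\frac{\eta}{N\beta_b(t)}g_b\Big),\qquad g_b\in\partial\ell_s^j(\tilde x_b),\tag{4}$$
where $\Pi$ denotes projection. By (3), the total mass released has size $1/\sqrt{q_{t+1}}$. The next point is its barycenter:
$$\tilde x_{t+1}=\sqrt{q_{t+1}}\Big[\sum_{b\in\mathcal O_t\setminus\mathcal O_{t+1}}\beta_b(t)y_b+\sum_{b\in\mathcal O_t\cap\mathcal O_{t+1}}\big(\beta_b(t)-\beta_b(t+1)\big)\tilde x_b\Big].\tag{5}$$
A restart sets the current point, and $\tilde x_b$ and $y_b$ for all earlier items, to $a$. It leaves $q$ unchanged. The conservation of mass is in the spirit of push-sum [17], and (3) is an online primal-dual rule in the style of [18].

> **Algorithm 3: Relay-based tracking at node $i$, with parameter $C\ge0$**
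>
> Run stages with $\lambda=1,2,4,\dots$. Each stage starts with $a=x_0$ and repeats the following steps.
> 1. Open a window and play the output of Algorithm 1 with $\mathcal K=\mathcal X$ and $K=16M\lambda$. The base learner is (4)–(5) with $\eta=\rho/(4M\lambda)$. The estimate $\hat{\mathcal L}_t(u)$ is the sum of $\frac1N[\ell_s^j(u_s)-\ell_s^j(a)]$ over the items received.
> 2. Close the window $W$ after the first slot $t$ with $q([1,t])\ge4\lambda^2$.
> 3. If the sum of $\phi$ over the windows of this stage exceeds $C/\Delta$, end the stage.
> 4. Otherwise let $s$ be the first slot of $W$. In $\ell_s$, replace $f_s^j$ by $f_s^i$ for each $j\in\mathcal U(W)$. Take the minimizer of this function over $\mathcal X$ as the next anchor.

## IV. Performance Analysis

### A. Preliminaries

Algorithm 1 is analyzed under two conditions, required for all slots $s\le t$ of the window and all $u\in\mathcal K^t$. The first concerns the estimate:
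$$|\hat{\mathcal L}_t(u)-\mathcal L_t(u)|\le K\operatorname{len}(u).\tag{6}$$
The second concerns the base learner started in slot $s$ with radius $\rho$:
$$\sum_{r=s}^t\big[\ell_r(\tilde x_r)-\ell_r(u_r)\big]\le K\rho\quad\text{whenever }\operatorname{len}(u)\le\rho.\tag{7}$$

The graph enters the general bounds through the following quantities. The *value* of a window for node $i$ is
$$V(W)=\max_p\ \frac1N\sum_{s\in W}\sum_{j\in\mathcal N}\sqrt{p(I_{s,j})},\tag{8}$$
where $p$ ranges over probability distributions on $W$. For $0\le c<T$, define
$$\Lambda^i(c)=\max\Big\{\min_kV(W_k):\ W_1,W_2,\ldots\subseteq[1,T]\text{ disjoint windows},\ \sum_k\phi(W_k)>c\Big\}.\tag{9}$$
Single-slot windows show that $\Lambda^i(c)\ge1$.

The nodes unheard during $W$ can move the minimizer by about $\Delta\phi(W)$ without being noticed. Each unit of this motion can be made to cost about $MV(W)$. Hence $\Lambda^i(c)$ is the best rate at which an adversary can spend a path budget $c\Delta$.

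### B. Assumptions

**Assumption 1.** On $\mathcal X$, each $f_t^j$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_t^j\|\le M$. Each $h_t:\mathbb R^n\to\mathbb R$ is convex and $M$-Lipschitz.

This assumption is in force throughout. It implies that $\ell_t^j$ is $2M$-Lipschitz on $\mathcal X$ and that $\mathcal X$ has diameter at most $2\Delta$. The next assumption is used only where stated.

**Assumption 2.** The matrices $A_t$ are doubly stochastic, and $A_t^{ij}>0$ only if $i=j$ or $(j,i)\in\mathcal E_t$. For an integer $\tau$ and all $t$, $\|A_{t+\tau-1}\cdots A_t-J\|_\infty\le1/2$.

Under the connectivity and weight assumptions of [1], the entries of a product of $r$ consecutive matrices are within $\Gamma\gamma^{r-1}$ of $1/N$, for constants $\Gamma$ and $\gamma<1$ [19]. Assumption 2 then holds with $\tau=1+\lceil\log(2N\Gamma)/\log(1/\gamma)\rceil$.

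### C. Regret Bounds

The first lemma shows that an unknown radius costs only a constant factor. It is proved in Appendix B.

**Lemma 1.** *Suppose that (6) and (7) hold in a window, and that the path of minimizers lies in $\mathcal K$ and has $\operatorname{len}(x^\star)\le P$. Then*
$$\sum_t\big[\ell_t(\tilde x_t)-\ell_t(x_t^\star)\big]\le51KP,\qquad \|\tilde x_t-x_t^\star\|\le7P.$$

For block $k$ of a tracker, let
$$P_k=\max_j\|y_k^j-x_{t_k}^\star\|+\sum_{t_k<t\le\min(t_{k+1},T)}\|x_t^\star-x_{t-1}^\star\|.$$
The next lemma is a node-wise form of the contraction argument of [1].

**Lemma 2.** *Under Assumption 2, let $S=\tau l$ for an integer $l\ge1$. There are $\zeta_k\ge0$ with $\sum_k\zeta_k\le3\kappa^2C_T$ such that $P_0\le\zeta_0$ and $P_k\le2^{1-l}\Delta+\zeta_k$ for all $k$.*

**Lemma 3.** *Under Assumption 2, consider a window of Algorithm 2 in which the slow tracker has $P_k\le\Delta/m$. At every node, the hypotheses of Lemma 1 hold with $P=P_k$.*

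These lemmas yield the first main result. All three statements are proved in Appendix C.

**Theorem 1.** *Under Assumption 2, Algorithm 2 satisfies, at every node,*
$$\mathbf{Reg}_T^i\le6600\big(\kappa^3M\tau m\,C_T+\kappa M\Delta\,T2^{-m^2}\big).$$
*In particular, for $T\ge2$, the choice $m=\lceil\sqrt{\log_2T}\rceil$ gives $\mathbf{Reg}_T^D=\mathcal O(1+\tau\sqrt{\log T}\,C_T)$, with constants independent of $N$ and $n$.*

We turn to arbitrary graphs. The next two statements are proved in Appendix D.

**Lemma 4.** *Conditions (6) and (7) hold in every window of Algorithm 3. Every closed window has $V(W)\ge\lambda$.*

**Theorem 2.** *For every graph sequence and every parameter $0\le C<T\Delta$, Algorithm 3 satisfies, at every node,*
$$\mathbf{Reg}_T^i\le6600\,M\,\Lambda^i(C/\Delta)\,(C+C_T).$$

The algorithm needs no knowledge of $T$, $C_T$, $L$, or the future graphs. The converse, proved in Appendix E, holds even for algorithms that know the whole graph sequence.

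**Theorem 3.** *Fix any graph sequence, any node $i$, and $0<C<T\Delta$. Let $\mathcal X$ be the ball of radius $\Delta/2$ about $x_0=0$ in dimension $n\ge T$. For every randomized algorithm with unlimited messages, there are losses satisfying Assumption 1 with $L=\mu$ and $C_T\le C$ such that*
$$\mathbb E\,\mathbf{Reg}_T^i\ge\tfrac1{16}\,M\,\Lambda^i(C/\Delta)\,C.$$

Define the minimax regret under the budget $C_T\le C$ as the worst case over $n$ and $\mathcal X$. By Theorems 2 and 3, the minimax regret of node $i$ is
$$\Theta\big(MC\,\Lambda^i(C/\Delta)\big)$$
on every dynamic graph, with absolute constants. Two consequences are proved in Appendix F.

*1) Networks with a given mixing time.*

**Corollary 1.** *Let $\tau\ge5$, $N\ge2$, and $\Delta\le C\le T\Delta/(4\tau)$. Put $R=T\Delta/(\tau C)$. On the worst network with at most $N$ nodes that satisfies Assumption 2, the minimax value of $\mathbf{Reg}_T^D$ is*
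$$\Theta\Big(M\tau C\sqrt{\log\min\{N,R\}}\Big),$$
*with absolute constants. The lower bound holds on a $B$-connected sequence and in dimension at most $\log_2T$.*

For $N\ge\sqrt R$, Algorithm 2 with $m=\lceil\sqrt{\log_2R}\rceil$ attains this value up to a factor $\mathcal O(\kappa^3)$. Thus $\sqrt{\log T}$ cannot be improved in any bound that is uniform in the network size. For fixed $N$, the factor saturates at $\tau\sqrt{\log N}$.

On the same hard network, the cumulative tracking error can be forced to be $\Omega(\tau C\log\min\{N,R\})$. The proof in [1] bounds regret by this error, so that approach cannot reach the optimal rate.

*2) Minimal connectivity.* For an infinite graph sequence and a node $i$, let
$$\bar\phi(r)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\phi([t,t+r]).$$

**Corollary 2.** *The minimax regret of node $i$ is $o(T)$ for every budget $C=o(T)$ if and only if $\bar\phi(r)\to0$ as $r\to\infty$.*

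Arbitrarily long disconnections are therefore tolerable, provided that the fraction of data delayed by more than $r$ slots tends to zero with $r$.

## V. Explicit Rates

### A. Fixed Graphs

On a fixed graph, $|I_{s,j}|=d_j:=\max\{1,\operatorname{dist}(j,i)\}$. Let $\psi(r)$ be the fraction of nodes with $d_j\ge r$. Let $H$ be the largest integer with $\lfloor T/H\rfloor\psi(H)>c$. Then
$$\tfrac23\,\Psi(H)\le\Lambda^i(c)\le\Psi(H),\qquad \Psi(H)=\frac{\sqrt H}N\sum_j\sqrt{\min(d_j,H)}.\tag{10}$$

To see this, note that Cauchy–Schwarz gives $V(W)\le\Psi(|W|)$. Taking $p$ uniform, and using $\min(d,r)\ge\frac r{|W|}\min(d,|W|)$ for $r\le|W|$, gives $V(W)\ge\frac23\Psi(|W|)$. Since $\phi(W)=\psi(|W|)$, every family admissible in (9) has a window of length at most $H$. Moreover, $\lfloor T/H\rfloor$ windows of length $H$ form an admissible family.

Three cases of (10) are of interest.

- On a strongly connected graph with $c/T$ small enough, $\Lambda^i=\Theta\big(\sqrt{\max_jd_j}\cdot\frac1N\sum_j\sqrt{d_j}\big)$.
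- On a bounded-degree expander with $N=T$ and $c\le\sqrt T$, we get $\Lambda^i=\Theta(\log T)$. The mixing time in Theorem 1 therefore cannot be replaced by the inverse spectral gap.
- Suppose $\psi(r)=\Theta(r^{-\gamma})$ for $r\le T$, and $1\le c\le T/2$. Then $\Lambda^i$ has order $(T/c)^{1/(2+2\gamma)}$ for $\gamma>1/2$, and $(T/c)^{(1-\gamma)/(1+\gamma)}$ for $0<\gamma<1/2$.

### B. An Intermittently Connected Node

Let $N-1$ nodes form a complete graph, and let the last node join them only in slots that are multiples of $B$. For a node in the clique, every window with $\phi>0$ lies within one period and has value at most $\sqrt B+B/N$. A full period has value at least $\max(\sqrt B,B/N)$. Hence
$$\Lambda^i(c)=\Theta(\sqrt B+B/N)\qquad\text{for }c<\lfloor T/B\rfloor/N.$$
Holding the action fixed until the missing node reports would instead cost a factor of $B$.

## VI. Conclusion

Uniformly over networks with mixing time $\tau$, decentralization multiplies the path-length regret by $\tau\sqrt{\log T}$, and consensus on three vectors suffices to attain this factor. On an individual graph sequence, the optimal factor for each node is given by (9). The general upper bound relies on relaying entire losses. It remains open whether short messages suffice on every graph, and what the best dependence on $\kappa$ is for gradient methods.

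## Appendix A: Preliminaries

*Mixing.* For doubly stochastic $Q$ and $Q'$, we have $QQ'-J=(Q-J)(Q'-J)=Q(Q'-J)$. Under Assumption 2, a product $Q$ of $r$ consecutive weight matrices therefore satisfies
$$\|Q-J\|_\infty\le2^{-\lfloor r/\tau\rfloor}\quad(r\ge\tau),\qquad \|Q-J\|_\infty\le2\quad(r<\tau).\tag{11}$$

*Telescoping.* We use the following form of the argument in [2]. Let $\nu_s,\dots,\nu_{t+1}$ be probability measures on $\mathcal K_\rho$, with $\nu_s$ concentrated at $a$. Let $\Phi_r(u)=\int\|x-u\|^2\,d\nu_r(x)$. Suppose that $\operatorname{len}(u)\le\rho$ and
$$\Phi_{r+1}(u_r)\le\Phi_r(u_r)-2\eta D_r+\eta^2Z_r\qquad(s\le r\le t).$$
Each $\Phi_r$ is $4\rho$-Lipschitz on $\mathcal K_\rho$, and $\Phi_s(a)=0$. Hence $\sum_r[\Phi_r(u_r)-\Phi_{r+1}(u_r)]\le4\rho\operatorname{len}(u)$, which gives
$$\sum_{r=s}^tD_r\le\frac{2\rho^2}\eta+\frac\eta2\sum_{r=s}^tZ_r.\tag{12}$$

## Appendix B: Proof of Lemma 1

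By (6) and the definition of $z^{(t)}$, every $u\in\mathcal K^t$ satisfies
$$\mathcal L_t(z^{(t)})+K\operatorname{len}(z^{(t)})\le\mathcal L_t(u)+3K\operatorname{len}(u).\tag{13}$$
The path $x^\star$ minimizes $\mathcal L_t$. Taking $u=x^\star$ thus gives $\operatorname{len}(z^{(t)})\le3P$. It follows that $\rho\le6P$ at all times, and that $\|\tilde x_t-x_t^\star\|\le7P$.

Let $0=\rho_0<\rho_1<\dots<\rho_F$ be the successive radii, so that $\rho_l\ge2\rho_{l-1}$. Let $e_l$ be the last slot played with radius $\rho_l$, where $e_0=0$ if the radius changes in slot 1. Then $\operatorname{len}(z^{(e_l)})\le\rho_l$. Define
$$E_l=\mathcal L_{e_l}(\tilde x)-\mathcal L_{e_l}(z^{(e_l)}),$$
and note that $E_0=0$.

Apply (7) on $(e_{l-1},e_l]$ with comparator $z^{(e_l)}$. Then apply (13) at slot $e_{l-1}$ to the truncation of the same path. This gives
$$E_l\le\mathcal L_{e_{l-1}}(\tilde x)-\mathcal L_{e_{l-1}}(z^{(e_l)})+K\rho_l\le E_{l-1}+4K\rho_l.$$
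Hence $E_F\le8K\rho_F\le48KP$. Finally, (13) at the last slot with $u=x^\star$ shows that the regret is at most $E_F+3KP$. ∎

## Appendix C: Proofs of Lemmas 2 and 3 and Theorem 1

*Proof of Lemma 2.* The map $x\mapsto x-\alpha\nabla f_t^j(x)$ has Lipschitz constant at most
$$(1-2\alpha\mu+\alpha^2L^2)^{1/2}\le\theta:=1-\frac1{2\kappa^2}.$$
The proximal map is non-expansive, and $x_t^\star=\operatorname{prox}_t(x_t^\star-\alpha\nabla f_t(x_t^\star))$. Comparing this identity with (1) and using (11),
$$\max_i\|y_{k+1}^i-x_{t_k}^\star\|\le\theta\max_j\|y_k^j-x_{t_k}^\star\|+\alpha M2^{-l}.$$
Let $\pi_0=\|x_1^\star-x_0\|$, and let $\pi_{k+1}$ be the sum appearing in $P_k$. Then $\sum_k\pi_k=C_T$. Since $\alpha M/(1-\theta)=2\Delta$, unrolling the recursion proves the claim with
$$\zeta_k=\pi_{k+1}+\sum_{k'\le k}\theta^{k-k'}\pi_{k'}.$$
These numbers sum to at most $(1+2\kappa^2)C_T$. ∎

*Proof of Lemma 3.* We have $\operatorname{len}(x^\star)\le P_k\le\Delta/m$, so the minimizers lie in $\mathcal K$.

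Let $v_t=\frac1N\sum_j\nabla f_t^j(a^j)$. Unrolling (2) and summing (11) over $r$ gives
$$\Big\|w_t^i-\sum_{r\le t}v_r\Big\|\le3\tau M.$$
Thus $\|\hat v_t\|\le7M$, and $\hat\ell_t$ is $8M$-Lipschitz. The sum $\sum_{r\le t}\hat v_r$ is the average of $w_{t-\tau+1}^i,\dots,w_t^i$, so it lies within $4\tau M$ of $\sum_{r\le t}v_r$. The sum of $\hat v_r-v_r$ over any interval therefore has norm at most $8\tau M$.

Any two anchors are within $2\Delta/m$ of each other. Hence $\|\nabla f_r(x)-v_r\|\le3L\Delta/m=3\kappa M/m$ on $\mathcal K$. Now decompose
$$(\hat\ell_r-\ell_r)(x)=\langle\hat v_r-v_r,x\rangle+\big(\langle v_r,x\rangle-f_r(x)\big).$$
Sum the first term by parts, and bound the second in each of the at most $\tau m^2$ slots. For any $u_s,\dots,u_t\in\mathcal K$, with $u_{s-1}$ read as $a$, we obtain
$$\Big|\sum_{r=s}^t\big[(\hat\ell_r-\ell_r)(u_r)-(\hat\ell_r-\ell_r)(a)\big]\Big|\le8\tau M\sum_{r=s}^t\|u_r-u_{r-1}\|+3\kappa\tau mM\max_r\|u_r-a\|.\tag{14}$$
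The current slot, which $\hat{\mathcal L}_t$ omits, contributes at most $2M\operatorname{len}(u)$. So (6) holds with constant $13\kappa\tau mM\le K$.

For (7), apply (12) with point masses at $\tilde x_r$, with $D_r=\hat\ell_r(\tilde x_r)-\hat\ell_r(u_r)$, and with $Z_r=64M^2$. The regret on the losses $\hat\ell_r$ is at most $16\tau mM\rho+4mM\rho$. The base learner travels at most $8M\eta\tau m^2=m\rho$. Applying (14) to its path and to the comparator adds at most $22\kappa\tau mM\rho$. The total is at most $K\rho$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the fast tracker. Its iterate in slot $t$ is within $\epsilon+\omega_t$ of $x_t^\star$, where $\omega_t\ge0$ and $\sum_t\omega_t\le3\kappa^2\tau mC_T$. Now consider a window $W$, and let $P_k$ refer to the slow tracker.

Suppose first that $P_k>\Delta/m$. Step 4 ensures that $\|x_t^i-x_t^\star\|\le3m\epsilon+\omega_t$. Since $m^32^{-m}\le4$ for integers $m\ge1$,
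$$\tau m^2\cdot3m\epsilon\le24\tau\Delta\le24\tau mP_k.$$

Suppose next that $P_k\le\Delta/m$. The regret of $\tilde x_t$ is nonnegative in every slot. By Lemmas 1 and 3, the slots in which $\tilde x_t$ is played therefore cost at most $51KP_k$ in total. In any other slot,
$$2m\epsilon<\|\tilde x_t-y\|\le7P_k+\epsilon+\omega_t.$$
This implies $\epsilon\le(7P_k+\omega_t)/m$, and hence $\|x_t^i-x_t^\star\|\le7P_k/m+2\omega_t$.

In both cases, the regret in $W$ is at most
$$(51K+48\tau mM)P_k+4M\sum_{t\in W}\omega_t .$$
Here $51K+48\tau mM\le2190\kappa\tau mM$. Lemma 2 for the slow tracker gives
$$\sum_kP_k\le3\kappa^2C_T+\frac T{\tau m^2}\,2^{1-m^2}\Delta.$$
Summing over the windows completes the proof. ∎

## Appendix D: Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* Write $\bar q_t=q([1,t])$ and
$$Y_t=\frac1N\sum_{s\le t}\sum_j\sqrt{q(I_{s,j}\cap[1,t])}.$$
For an interval $I$ starting at $s$,
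$$\sqrt{q(I)}\le\sum_{r\in I}\frac{q_r}{\sqrt{q([s,r])}}\le2\sqrt{q(I)}.$$
Multiplying (3) at slot $r$ by $q_r$ and summing over $r\le t$ therefore gives $Y_t\le\bar q_t\le2Y_t$. Taking $p=q/\bar q_t$ in (8) gives $Y_t\le\sqrt{\bar q_t}\,V([1,t])$. Hence $V([1,t])\ge\sqrt{\bar q_t}/2$, which is at least $\lambda$ when the window closes.

Equation (3) also implies $\sqrt{q_t}\le|\mathcal O_t|/N\le\sqrt{\bar q_t}$. Since $|\mathcal O_t|\le N+|\mathcal O_{t-1}|$ and $\bar q_{t-1}<4\lambda^2$,
$$\bar q_t\le4\lambda^2+(1+2\lambda)^2\le16\lambda^2$$
throughout the window. The estimate $\hat{\mathcal L}_t$ omits exactly the items of $\mathcal O_t$. Its error is at most $2M\operatorname{len}(u)|\mathcal O_t|/N\le8M\lambda\operatorname{len}(u)$, which proves (6).

For (7), fix the first slot $s$ and the last slot $t$. Let $\beta_b$ be the mass of item $b$ in the last slot of $I_b\cap[1,t]$. For items created in $[s,t]$, define $y_b$ by (4) with this mass. This agrees with the algorithm for every item that arrives before slot $t$.

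For $s\le r\le t$, define a probability measure $\nu_r$ as follows. It puts mass $1/\sqrt{q_r}$ at $\tilde x_r$. For each $b\in\mathcal O_r$ created before slot $r$, it puts mass $\beta_b$ at $y_b$ and mass $\beta_b(r)-\beta_b$ at $\tilde x_b$. By the restart rule, $\nu_s$ is concentrated at $a$.

The measure $\nu_{r+1}$ is obtained from $\nu_r$ in two steps.

1. For each item $b=(r,j)$, mass $\beta_b$ moves from $\tilde x_r$ to $y_b$. For $u\in\mathcal K_\rho$, non-expansiveness of the projection and convexity give
$$\beta_b\|y_b-u\|^2\le\beta_b\|\tilde x_r-u\|^2-\frac{2\eta}N\big[\ell_r^j(\tilde x_r)-\ell_r^j(u)\big]+\frac{4\eta^2M^2}{N^2\beta_b}.$$
2. The released mass is merged at its barycenter (5). By Jensen's inequality, this does not increase $\Phi$.

For $r=t$, define $\nu_{t+1}$ by the first step alone. Then (12) applies with $D_r=\ell_r(\tilde x_r)-\ell_r(u_r)$ and
$$\sum_rZ_r\le4M^2Y_t\le64M^2\lambda^2.$$
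With $\eta=\rho/(4M\lambda)$, the regret is at most $16M\lambda\rho$. ∎

*Proof of Theorem 2.* The replacement in step 4 changes the gradient of the smooth part by at most $2M\phi(W)$ at every point. By strong convexity, the new anchor is within $2\Delta\phi(W)$ of the true minimizer in the first slot of $W$.

Consider one stage, whose windows start at $t_1<t_2<\cdots$, and put $t_0=0$. Measured from their anchors, the minimizer paths in these windows have total length at most
$$\sum_k\|x_{t_k}^\star-x_{t_{k-1}}^\star\|+2\Delta\sum_{k\ge2}\phi(W_{k-1})+C_T\le2(C_T+C).$$
The last step uses the stopping rule of the stage. By Lemmas 1 and 4, the stage costs at most $1632M\lambda(C+C_T)$.

The windows of a completed stage are admissible in (9), so its parameter satisfies $\lambda\le\Lambda^i(C/\Delta)$. The parameters of all stages, including the last, therefore sum to at most $4\Lambda^i(C/\Delta)$. ∎

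## Appendix E: Proof of Theorem 3

The use of fresh orthogonal directions is standard in online lower bounds [20]. Here the comparator must also minimize every individual loss, and we use the unheard nodes to enforce this.

*Construction.* Take windows $W_k$ attaining $\lambda=\Lambda^i(C/\Delta)$, and discard those with $\phi(W_k)=0$. Choose numbers $0\le\varepsilon_k\le\Delta\phi(W_k)/4$ with $\sum_k\varepsilon_k=C/4$. Outside the windows, set $f_t^j(x)=\frac\mu2\|x\|^2$ and $h_t=0$.

Consider a window $W$ with amplitude $\varepsilon$. Let $p$ be a distribution for which the sum in (8) is at least $\lambda$. Take orthonormal vectors $e_t$ indexed by the support of $p$. Draw independent uniform signs $\xi_t$, afresh for each window, and set
$$u=\varepsilon\sum_t\sqrt{p_t}\,\xi_te_t,\qquad \mathcal B=\{x:|\langle x,e_t\rangle|\le\varepsilon\sqrt{p_t}\ \text{ for all }t\in\operatorname{supp}p\}.$$
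Let $g_{s,j}$ be the unit vector along $\sum_{t\in I_{s,j}}\sqrt{p_t}\,\xi_te_t$, or zero if $p(I_{s,j})=0$. For $s\in W$, define $h_s(x)=M\operatorname{dist}(x,\mathcal B)$ and
$$f_s^j(x)=\frac\mu2\|x\|^2-\frac M4\langle g_{s,j},x\rangle-\frac{\mu\,\mathbf 1\{j\in\mathcal U(W)\}}{\phi(W)}\langle u,x\rangle .$$
On $\mathcal X$, the gradients of the three terms have norms at most $M/2$, $M/4$, and $M/4$. So Assumption 1 holds with $L=\mu$.

*Minimizers.* Let $g_s=\frac1N\sum_jg_{s,j}$. Then
$$\ell_s(x)-\ell_s(u)=\frac\mu2\|x-u\|^2+\frac M4\langle g_s,u-x\rangle+h_s(x).\tag{15}$$
The vector $g_s$ has norm at most one and lies in the normal cone of $\mathcal B$ at $u$. Hence $\langle g_s,x-u\rangle\le\operatorname{dist}(x,\mathcal B)$, and (15) is nonnegative. Thus $x_s^\star=u$ throughout $W$, and $C_T\le2\sum_k\varepsilon_k\le C$.

*Information.* The regularizers do not depend on the signs. For $s\le t$ in $W$, the loss $f_s^j$ can influence $x_t^i$ only if $j\notin\mathcal U([s,t])$. In that case $j\notin\mathcal U(W)$ and $I_{s,j}\subseteq[s,t-1]$, so $f_s^j$ involves only signs $\xi_r$ with $r<t$.

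Therefore $x_t^i$ is independent of $(\xi_r)_{r\ge t}$. The vector $g_t$ is a linear combination of those signs with deterministic coefficients, so $\mathbb E\langle g_t,x_t^i\rangle=0$.

*Regret.* By (15), the expected regret in $W$ is at least
$$\frac M4\sum_{t\in W}\langle g_t,u\rangle=\frac{M\varepsilon}{4N}\sum_{t\in W}\sum_j\sqrt{p(I_{t,j})}\ge\frac{M\varepsilon\lambda}4.$$
Summing over the windows gives $MC\lambda/16$. Some choice of signs attains at least this mean. ∎

We record two features of the proof. First, it needs only as many dimensions as the largest support of the distributions $p$. Second, $\mathcal U$ may be taken to consist of the nodes unheard by *every* member of a set $\mathcal I$. The same random losses then give the bound for all nodes of $\mathcal I$ at once.

## Appendix F: Proofs of the Corollaries

*Upper bound in Corollary 1.* An unheard node corresponds to a zero entry in row $i$ of the matrix product. So (11) gives $\phi([s,s+r])\le2^{-\lfloor r/\tau\rfloor}$. For each $s$, the fraction of nodes with $l\tau<|I_{s,j}|\le(l+1)\tau$ is thus at most $2^{-l}$. Cauchy–Schwarz gives $\sum_{s\in W}\sqrt{p([s,s+d-1])}\le\sqrt{d|W|}$, and hence
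$$V(W)\le\sqrt{\tau|W|}\sum_{l\ge0}2^{-l}\sqrt{l+1}\le3\sqrt{\tau|W|}.$$

Take a family admissible in (9), and discard its windows with $\phi=0$. Let $H$ be the shortest remaining length and $l=\lfloor(H-1)/\tau\rfloor$. Every remaining window has $1/N\le\phi\le2^{-l}$. If $l\ge1$, there are at most $T/\tau$ windows, so $C/\Delta<2^{-l}T/\tau$.

In all cases $2^l\le\min\{N,R\}$ and $H\le\tau(l+1)$. Therefore
$$\Lambda^i(C/\Delta)\le3\tau\sqrt{1+\log_2\min\{N,R\}},$$
and Theorem 2 gives the upper bound.

*Lower bound in Corollary 1.* The network is built from the winning-streak Markov chain [21]. Let
$$d=\big\lfloor\tfrac12\log_2\min\{N^2,R\}\big\rfloor\ge1,\qquad \sigma=\lfloor\tau/5\rfloor.$$
Split $2^d\le N$ nodes into groups $\mathcal N_0,\dots,\mathcal N_d$, with $|\mathcal N_l|=2^{d-l-1}$ for $l<d$ and $|\mathcal N_d|=1$.

Define a matrix $A$ as follows. A node of $\mathcal N_l$ puts weight $1/2$ on itself. It spreads a further $1/4$ uniformly over $\mathcal N_0$, and $1/4$ uniformly over $\mathcal N_{\min(l+1,d)}$. The group sizes make every column sum equal to one, and the graph of $A$ is strongly connected.

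All rows share a common component of mass $1/4$. Hence $\|A^r-J\|_\infty\le2(3/4)^r<1/2$ for $r\ge5$. Use $A$ and its edges in the slots that are multiples of $\sigma$, and use no edges otherwise. The sequence is $\sigma$-connected and satisfies Assumption 2.

Take $\mathcal I=\mathcal N_0$, and divide time into consecutive windows of $d\sigma$ slots. Data descend by at most one group per active slot, and only $d-1$ active slots precede the last action of a window. So $\mathcal N_d$ is unheard and $\phi(W)\ge2^{-d}$.

Since $d2^d\le4^d\le R$, we have $T/(d\sigma)\ge5\cdot2^dC/\Delta$. As $C\ge\Delta$, the complete windows satisfy $\sum\phi(W)>C/\Delta$.

Let $p$ be uniform on the $d$ active slots of $W$. For the half of the nodes outside $\mathcal N_0$, each interval $I_{s,j}$ with $s\in W$ contains one of these slots. The sum in (8) is therefore at least $\sigma\sqrt d/2$. Appendix E applies in dimension $d$ to half of the nodes simultaneously, and gives
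$$\mathbb E\,\mathbf{Reg}_T^D\ge\frac{MC\sigma\sqrt d}{64}.$$
This is the required order.

For the remark on tracking error, take $p$ concentrated on the last slot instead. The actions of $\mathcal N_0$ are then independent of $u=\pm\varepsilon e$ throughout the window, so $\mathbb E\|x_t^i-u\|\ge\varepsilon$. The cumulative error at each of these nodes is at least $d\sigma C/4$. ∎

*Proof of Corollary 2.* Suppose that $\bar\phi(r)\to0$, and fix $r\ge1$. Play $x_0$ in the first $r$ slots. In slot $t+r$, play the estimate of $x_t^\star$ formed as in step 4 of Algorithm 3 for the window $[t,t+r]$. The regret is at most
$$2M\Big(rC+2\Delta\sum_{t\le T}\phi([t,t+r])\Big).$$
For $C=o(T)$, the minimax regret divided by $T$ thus has limit superior at most $4M\Delta\bar\phi(r)$. Letting $r\to\infty$ proves sufficiency.

Otherwise, since $\bar\phi$ is non-increasing, there is $\delta>0$ with $\bar\phi(r)>\delta$ for all $r$. Choose increasing horizons $T_r$ with
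$$\sum_{t\le T_r-r}\phi([t,t+r])\ge\delta T_r.$$
Some residue class of $t$ modulo $r+1$ gives at most $T_r/(r+1)$ disjoint windows with $\sum\phi\ge\delta T_r/(r+1)$. Those with $\phi\ge\delta/2$ contribute at least $\delta T_r/(2(r+1))$. Taking $p$ concentrated on the last slot shows that each of them has $V(W)\ge|W|\phi(W)\ge(r+1)\delta/2$.

At horizon $T_r$, use the budget $C=\Delta\delta T_r/(4(r+1))$, and use $C=0$ at all other horizons. This budget is $o(T)$, yet Theorem 3 gives regret at least $M\Delta\delta^2T_r/128$. ∎
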